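# Convergence on Balls Implies Weak Convergence to Arbitrary Tight Limits in Dual, Weakly Sequentially Complete and Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a Banach space which is a dual space, or is weakly sequentially complete, or has a smooth norm. Let $P$ be any tight probability on $X$. We show that if $P_n(B)\to P(B)$ for each ball $B$ with $P$-null boundary, then $P_n$ converges to $P$ in the dual Lipschitz norm. We assume no moment of $P$, no tightness of $\{P_n\}$ and no uniformity in $B$, and $X$ need not be separable. In a weakly sequentially complete space, for instance a reflexive space with any norm, an unbounded set of radii is enough. In an arbitrary separable Banach space, convergence on balls implies weak convergence if the centers range over the bidual. For separable reflexive spaces we also prove a continuity theorem in which no limit is given in advance.

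*Key words and phrases:* Weak convergence of probabilities, Pólya class, balls, Cramér–Wold device, dual Lipschitz norm, bracketing, types on Banach spaces.

## 0. Foreword

Bickel and Millar (1992) call a class of functions $\mathbf F$ a *Pólya class* for $P$, relative to a test class $\mathbf F^*$, when

$$P_nf\to Pf\quad\text{for each } f\in\mathbf F^* \tag{0.1}$$

forces

$$\sup\{|P_nf-Pf|:f\in\mathbf F\}\to0. \tag{0.2}$$

In their Banach space illustrations, balls appear as members of $\mathbf F$, and weak convergence of $P_n$ is a standing hypothesis. In infinite dimensions that hypothesis is the expensive one, because it includes tightness.

Here we use the balls as $\mathbf F^*$ and show that they supply tightness by themselves. In each separable space of the three kinds named in the title, and for every limit law,

$$Y_n\Rightarrow Y\quad\text{if and only if}\quad \|c-Y_n\|\Rightarrow\|c-Y\|\ \text{ for each } c\in X. \tag{0.3}$$

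Only one center is used at a time. In any separable Banach space, (0.3) holds with $c$ ranging over $X^{**}$. We have not decided whether centers in $X$ suffice for every norm.

Section 2 states the results. Section 3 contains the geometric argument on which they rest, Section 4 the proofs, and Section 5 applications.

## 1. Background

All spaces are real. Write $B(c,r)=\{y:\|c-y\|\le r\}$ and $d_y(c)=\|c-y\|$. As in Dudley (1966), the $P_n$ need only be defined on the sigma field generated by the balls. This is the Borel field when $X$ is separable. The limit $P$ is a tight Borel probability, and $Y$ has law $P$.

Let $\mathbf L$ consist of the ball measurable functions with $|f|\le1$ and Lipschitz constant at most $1$. Put

$$\|Q-P\|_{\mathbf L}=\sup\{|Qf-Pf|:f\in\mathbf L\}.$$

### A. Earlier results

**(A.1) Half-spaces.** On the line, Pólya's theorem tests convergence on a dense set of half-lines. In $R^k$, the Cramér–Wold device tests it on half-spaces. In Hilbert space half-spaces no longer suffice, as point masses on an orthonormal sequence show. Finite intersections of balls suffice in every separable metric space, but these involve joint laws of distances.

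**(A.2) Determination by balls.** Davies (1971) found two different probabilities on a compact metric space which agree on all balls. For Banach spaces, partial results were obtained by Hoffmann-Jørgensen (1975), Dinger (1986) and Riss (1989). Preiss and Tišer (1991) then proved that balls determine finite measures on every separable Banach space. For recent work on metric spaces see van Delft (2026).

The theorem of Preiss and Tišer is the closest earlier result. It gives (0.3) for sequences already known to be tight. We take from it the idea of letting balls grow into cones and treating the cones by finite dimensional Fourier analysis.

**(A.3) The obstacle.** Without tightness, one must let $n\to\infty$ before the radius grows. In that limit the distance function $d_{Y_n}$ becomes a random *type*, in the sense of Krivine and Maurey (1981). A type can see a cone with its corner cut off, and the Fourier argument then fails.

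The new point, Proposition 3.1, is that in every separable space there are many cones which no type can cut. They are found by a category argument that does not involve $P$. This is why no moments are needed.

### B. Statistical motivation

**(B.1) Heavy tails.** Stable and other infinitely divisible limits may lack even a first moment. Criterion (0.3) treats them exactly as it treats Gaussian limits.

**(B.2) Random measures.** Bootstrap arguments, such as those of Beran, Le Cam and Millar (1987), require convergence in probability of random measures in the dual Lipschitz norm, often on nonseparable spaces. For a fixed tight limit, Example 5.3 reduces this to convergence in probability on single balls.

## 2. Conditions for Balls to be a Test Class

Let $R\subset(0,\infty)$ be unbounded. For each $r\in R$ let $D_r$ be a dense subset of $X$. Put

$$\mathbf F^*=\{1_{B(c,r)}: r\in R,\ c\in D_r\}. \tag{2.1}$$

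**Theorem 2.1.** *Let the Banach space $X$ satisfy at least one of the following conditions.*

*(a) $X$ is isometric to a dual space.*

*(b) $X$ is weakly sequentially complete.*

*(c) The norm is smooth, that is, each nonzero vector has a unique norming functional.*

*Assume that $\inf R=0$, or that $X$ contains no isomorphic copy of $c_0$. Let $P$ be tight. Then every sequence or net $\{P_n\}$ with $P_nf\to Pf$ for all $f\in\mathbf F^*$ satisfies $\|P_n-P\|_{\mathbf L}\to0$.*

Condition (b) excludes $c_0$, so in that case no small radii are needed. It covers all reflexive spaces and all closed subspaces of $L^1$, with any equivalent norm. Condition (a) covers $\ell^\infty(T)$. Every separable Banach space has an equivalent norm satisfying (c).

**Theorem 2.2.** *Let $Y_n$ be random elements of a separable reflexive space $X$. Suppose that $\|c-Y_n\|$ converges in law for each $c\in X$. Then there is a random element $Y$ of $X$ such that $\xi(Y_n)\Rightarrow\xi(Y)$ for all $\xi\in X^*$. Moreover, $Y_n\Rightarrow Y$ if and only if the limit law of $\|c-Y_n\|$ is that of $\|c-Y\|$ for each $c$.*

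**Remark 2.1.** For each $r>0$, the centers $c$ with $P\{y:\|c-y\|=r\}=0$ are dense. With these as $D_r$, convergence on $\mathbf F^*$ is also necessary in Theorem 2.1.

To see the density, fix $x_0$. Let $\{x_i\}_{i\ge1}$ be dense in the unit sphere of a separable subspace that contains $x_0$ and carries $P$. Put $c=x_0+\epsilon\sum_{i\ge1}2^{-i}U_ix_i$, with independent $U_i$ uniform on $[0,1]$.

A line meets a sphere in at most two points or in a segment. A point of the sphere cannot be interior to such a segment in every direction $x_i$, since its norming functional would then vanish. Hence $\|c-y\|\ne r$ almost surely, for each $y$ in the subspace. Now apply Fubini's theorem.

**Remark 2.2.** Large balls alone do not suffice in all spaces. For the unit vectors of $c_0$ we have $\|c-e_n\|\to\max(\|c\|,1)$. Thus $\delta_{e_n}(B(c,r))\to\delta_0(B(c,r))$ whenever $r>1$ and $\|c\|\neq r$.

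## 3. Types and Flat Faces

In this section $S$ is an arbitrary separable, infinite dimensional Banach space. Let $K$ be the unit ball of $S^*$ with the weak star topology, a compact metrizable space.

A *type* on $S$ is a finite function $\tau(c)=\lim_k\|c-y_k\|$, where $y_k\in S$. It is convex and $1$-Lipschitz, and $\{y_k\}$ is bounded. Its conjugate

$$a_\tau(\xi)=\sup_{c\in S}\{\xi(c)-\tau(c)\},\qquad \xi\in K,$$

is convex and lower semicontinuous. For $\tau=d_y$ it equals $\xi(y)$. Since $\eta_k(c)-\|c-y_k\|\le\eta_k(y_k)$ for $\eta_k\in K$,

$$a_\tau(\eta)\le\liminf_k\eta_k(y_k)\quad\text{whenever }\eta_k\to\eta\text{ in }K. \tag{3.1}$$

Together with the choice $c=0$ in the definition, this gives

$$|a_\tau(\xi)|\le\tau(0),\qquad a_\tau(\xi)+a_\tau(-\xi)\le0. \tag{3.2}$$

For nonempty compact $\Phi\subset K$ and $u\in S$, define

$$h_\Phi(c)=\max_{\xi\in\Phi}\xi(c),\qquad \tau_\Phi(c)=\max_{\xi\in\Phi}\{\xi(c)-a_\tau(\xi)\},$$

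$$\Phi[u]=\{\xi\in\Phi:\xi(u)=h_\Phi(u)\}.$$

Then $\tau_K=\tau$, because $\tau$ has a subgradient in $K$ at each point. On a compact set, the maxima of decreasing upper semicontinuous functions decrease to the maximum of their limit. Therefore

$$\tau_\Phi(c+tu)-t\,h_\Phi(u)\ \downarrow\ \tau_{\Phi[u]}(c)\quad(t\uparrow\infty),\qquad \tau_{\Phi_j}(c)\downarrow\tau_{\Phi}(c)\quad(\Phi_j\downarrow\Phi). \tag{3.3}$$

Call $\Phi$ an *accessible face* if it has the form $K[u_1][u_2]\cdots[u_m]$ with $u_1\ne0$, or is the intersection of an infinite chain of this form. Call it a *flat face* if, in addition, it is finite dimensional and $a_\tau$ is affine on $\Phi$ for **every** type $\tau$.

If $\Phi$ is flat then so is $-\Phi$, since $\tau(-\,\cdot)$ is also a type. Let $G$ be the union of all flat faces.

**Proposition 3.1.** *(i) Every $v\in S$ attains its norm at a point of $G$.*

*(ii) $G$ is dense in $K$.*

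*(iii) If $S^*$ is separable, there is a subset of $G$, dense in $K$, on which $a_\tau(\xi)=\lim_k\xi(y_k)$ whenever $\tau=\lim_k d_{y_k}$.*

**Proof.** For (i), take $u_1=v\neq0$ and let $u_2,u_3,\dots$ be dense in $S$. The resulting chain shrinks to a single point, and an accessible point is a flat face.

For (ii), fix a finite dimensional subspace $E\subset S$ and $\theta\in E^*$ with $\|\theta\|<1$. It suffices to find $\xi_0\in G$ whose restriction to $E$ is $\theta$.

*Step 1. Choice of $\xi_0$.* Let $K_\theta=\{\xi\in K:\xi|_E=\theta\}$. By the Hahn–Banach theorem,

$$p(z):=\max_{\xi\in K_\theta}\xi(z)=\min_{e\in E}\{\|z+e\|-\theta(e)\}. \tag{3.4}$$

By Mazur's theorem, a continuous convex function on $S$ has a unique subgradient on a dense $G_\delta$ set (see Phelps (1993)). So there is a dense $G_\delta$ set $T\subset S\setminus E$ on which the maximizer $\xi_z$ in (3.4) is unique. By compactness, $z\mapsto\xi_z$ is continuous on $T$.

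For $m\ge1$ put

$$W_m(\xi)=\{\eta\in K:\ \xi+(\xi-\eta)/m\in K\}.$$

These sets are nonempty, compact and convex, and $\xi\mapsto W_m(\xi)$ has closed graph. Let $\{x_j\}$ be dense in $S$. Each of the functions

$$z\mapsto\max\{\eta(x_j):\eta\in W_m(\xi_z)\}$$

is upper semicontinuous on the Baire space $T$, hence continuous at the points of a residual subset. Choose $z_0\in T$ at which all of them are continuous, and put $\xi_0=\xi_{z_0}$.

Suppose $z_k\to z_0$ in $T$. Any Hausdorff limit of a subsequence of the sets $W_m(\xi_{z_k})$ is compact and convex and has the same support function as $W_m(\xi_0)$. Consequently

$$\text{each }\eta\in W_m(\xi_0)\text{ is a limit of points }\eta_k\in W_m(\xi_{z_k}). \tag{3.5}$$

*Step 2. Choice of the face.* Let $e_0$ attain the minimum in (3.4) for $z_0$, and put $v=z_0+e_0\neq0$. Then $K[v]\cap K_\theta=\{\xi_0\}$.

Start with $\Phi=K[v]$, and consider the convex set $\Phi|_E\subset E^*$ of restrictions. If $\theta$ is not in its relative interior, choose $e\in E$ which is nonconstant on $\Phi|_E$ and is maximized there at $\theta$. Replace $\Phi$ by $\Phi[e]$. This lowers the dimension of $\Phi|_E$. After finitely many replacements, $\Phi$ is an accessible face, $\Phi\cap K_\theta=\{\xi_0\}$, and $\theta$ is relatively interior to $\Phi|_E$.

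Given $\eta\in\Phi$, there are therefore $m\ge1$ and $\eta'\in\Phi$ such that $(\eta+m\eta')/(m+1)$ restricts to $\theta$. This point must be $\xi_0$, so

$$\eta+m\eta'=(m+1)\xi_0. \tag{3.6}$$

The same $m$ and $\eta'$ serve for any two points of $\Phi$ with the same restriction, so restriction to $E$ is injective on $\Phi$. Hence $\Phi$ is finite dimensional and $\xi_0$ is in its relative interior. Also, (3.6) says that $\eta\in W_m(\xi_0)$.

*Step 3. Flatness.* Let $\tau=\lim d_{y_k}$ and write $a=a_\tau$. Fix $t>0$. The minimizers in (3.4) for $z=tz_0-y_k$ are bounded, since $\|\theta\|<1$. Along any subsequence on which they converge, say to $e$,

$$p(tz_0-y_k)\to\tau(tz_0+e)-\theta(e)\ \ge\ \xi_0(tz_0+e)-a(\xi_0)-\theta(e)=t\,p(z_0)-a(\xi_0).$$

Hence, for some $t_k$ tending to infinity slowly enough,

$$\liminf_k\,\{p(t_kz_0-y_k)-t_k\,p(z_0)\}\ge-a(\xi_0).$$

Choose $z_k\in T$ with $\|t_kz_k-(t_kz_0-y_k)\|\le1/k$, and write $\xi_k=\xi_{z_k}$. Then $z_k\to z_0$ and $\xi_k\to\xi_0$. Moreover

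$$\xi_k(t_kz_0-y_k)\ge p(t_kz_0-y_k)-2/k,\qquad \xi_k(z_0)\le p(z_0).$$

It follows that

$$\limsup_k\xi_k(y_k)\le a(\xi_0). \tag{3.7}$$

Now take $\eta,\eta'$ as in (3.6). By (3.5) there are $\eta_k\to\eta$ and $\eta_k'\to\eta'$ in $K$ with $\eta_k+m\eta_k'=(m+1)\xi_k$. Evaluate this identity at $y_k$. From (3.1) and (3.7),

$$a(\eta)+m\,a(\eta')\le(m+1)\,a(\xi_0).$$

Since $\xi_0$ is relatively interior, there is an affine function $\ell\le a$ on $\Phi$ with $\ell(\xi_0)=a(\xi_0)$. The last inequality reads

$$(a-\ell)(\eta)+m(a-\ell)(\eta')\le0.$$

Thus $a(\eta)=\ell(\eta)$ for every $\eta\in\Phi$. The face was chosen without reference to $\tau$, so it is flat.

For (iii), Asplund's theorem allows us to choose $T$ within the set of points of Fréchet differentiability of $p$. At such points the subgradient is norm continuous (Phelps (1993)). Then $\|\xi_k-\xi_0\|\to0$, and (3.1) and (3.7) give $\xi_0(y_k)\to a(\xi_0)$. ∎

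A *random type* is a map $\tau$ from a probability space to the types such that each $\tau(c)$ is measurable. Then $a_\tau(\xi)$ is measurable. By (3.3), so is $\tau_\Phi(c)$ for accessible $\Phi$. Two random types $\tau,\tau'$ are *matched* if, for all $c\in S$ and $r\in R$,

$$\Pr\{\tau(c)<r\}\le\Pr\{\tau'(c)\le r\},\qquad \Pr\{\tau'(c)<r\}\le\Pr\{\tau(c)\le r\}. \tag{3.8}$$

**Proposition 3.2.** *If $\tau$ and $\tau'$ are matched, then $a_\tau(\xi)$ and $a_{\tau'}(\xi)$ have the same law for each $\xi\in G$.*

**Proof.** Let $\|v\|=1$ and $\Phi=K[v]$. Apply (3.8) at the center $c+(r-s)v$, and let $r\to\infty$ in $R$. By (3.3),

$$\Pr\{\tau_\Phi(c)<s\}\le\Pr\{\tau'_\Phi(c)\le s\}$$

for all real $s$. The same holds with $\tau$ and $\tau'$ exchanged. So $\tau_\Phi(c)$ and $\tau'_\Phi(c)$ have the same law for each $c$. By (3.3) again, this property passes to every accessible face.

Now let $\Phi\subset K[v]$ be flat, and let $V$ be its linear span. Since $\Phi$ lies in the hyperplane $\xi(v)=1$, there are unique random vectors $W,W'\in V^*$ with $a_\tau(\xi)=\xi(W)$ and $a_{\tau'}(\xi)=\xi(W')$ on $\Phi$. The closed convex cone

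$$C=\{w\in V^*:\xi(w)\ge0\text{ for all }\xi\in\Phi\}$$

has nonempty interior and contains no line. The natural map $c\mapsto\bar c$ from $S$ to $V^*$ is onto, and $\{\tau_\Phi(c)\le0\}=\{W\in\bar c+C\}$. Hence the difference $\mu$ of the laws of $W$ and $W'$ satisfies $\mu*1_{-C}=0$.

By Wiener's theorem, if a finite measure annihilates a bounded function under convolution, its Fourier transform vanishes on the support of the transform of that function (Rudin (1991), Chapter 9). Since $C$ contains no line, the transform of $1_{-C}$ is the boundary value of a nonzero holomorphic function on a tube. Such a boundary value cannot vanish on a nonempty open set (Hörmander (1990), Sections 3.1 and 7.4). Thus $\mu=0$. ∎

Call an event $H$ *bounded* if it has positive probability and $\tau(0)$ is bounded on it.

**Proposition 3.3.** *Let $\tau$ be matched with $d_Y$, where $Y$ is a random element of $S$. Let $H$ be bounded, and let $x_k\in S$ satisfy*

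$$\limsup_k\|c-x_k\|\le \mathbb E[\tau(c)\mid H]\quad\text{for all }c\in S. \tag{3.9}$$

*Then, for each $\xi\in G$,*

$$a_\tau(\xi)\overset{d}{=}\xi(Y),\qquad a_\tau(-\xi)=-a_\tau(\xi)\ \text{ a.s.},\qquad \xi(x_k)\to \mathbb E[a_\tau(\xi)\mid H].$$

**Proof.** By Proposition 3.2, both $a_\tau(\xi)$ and $-a_\tau(-\xi)$ have the law of $\xi(Y)$. They are ordered, by (3.2), so they are almost surely equal.

For all $t>0$ and $x\in S$,

$$h_{\Phi[u]}(c-x)\le h_\Phi(c+tu-x)-t\,h_\Phi(u).$$

Starting from (3.9), and using (3.3) and bounded convergence, we obtain

$$\limsup_k h_\Phi(c-x_k)\le \mathbb E[\tau_\Phi(c)\mid H]$$

for every accessible $\Phi$. For an accessible point $\eta$ this says

$$\liminf_k\eta(x_k)\ge \mathbb E[a_\tau(\eta)\mid H]. \tag{3.10}$$

Let $\Phi$ be flat. Its exposed points are accessible, and by Straszewicz's theorem $\Phi$ is their closed convex hull. The right side of (3.10) is affine on $\Phi$, and $\{x_k\}$ is bounded. So (3.10) holds throughout $\Phi$. Applying it to both $\xi$ and $-\xi$ finishes the proof. ∎

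## 4. Proofs of the Theorems

If $X$ is finite dimensional, replace it by $X\oplus\ell^2$ with the maximum norm. This space is reflexive and the hypotheses carry over. So we assume $X$ is infinite dimensional.

**Proof of Theorem 2.1.** We may take $R$ countable.

*Step 1. A limiting random type.* Let $\Omega$ be the closure of $\{d_y:y\in X\}$ in the compact space $[0,\infty]^X$. The map $y\mapsto d_y$ carries $P_n$ to a Baire probability on $\Omega$. Let $\Lambda$ be any weak cluster point of these probabilities, and let $\tau$ denote the generic point of $\Omega$. For $r\in R$ and $c\in D_r$, the portmanteau theorem gives

$$\Lambda\{\tau(c)<r\}\le P(B(c,r))\le\Lambda\{\tau(c)\le r\}. \tag{4.1}$$

Each point of $\Omega$ is either $1$-Lipschitz or identically infinite. Approximating an arbitrary center from $D_r$, we obtain (3.8) for $\tau$ and $d_Y$ at every $c\in X$. Letting $r\to\infty$ shows that $\tau$ is almost surely finite.

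We shall show that $\tau$ and $d_Y$ have the same joint law on any prescribed finite set of centers.

*Step 2. Reduction to a separable subspace.* Let $H$ be a bounded event and $A\subset X$ a finite set. The set

$$\{(u_c)_{c\in A}:\ \text{some }x\text{ satisfies }\|c-x\|\le u_c\text{ for all }c\in A\}$$

is convex. Its closure contains $(\tau(c))_{c\in A}$ for each finite $\tau$, and so it contains the conditional mean given $H$. Therefore the balls

$$B\big(c,\ \mathbb E[\tau(c)\mid H]+\epsilon\big),\qquad c\in X,\ \epsilon>0, \tag{4.2}$$

have the finite intersection property. In case (a) they are weak star compact, and we choose a common point $m_H$.

Construct countable sets $A_1\subset A_2\subset\cdots$, each closed under rational linear combinations. Let $A_1$ contain the prescribed centers, and let its closure be infinite dimensional and carry $P$. Let $\mathcal A_j$ be the countable algebra generated by the events $\{\tau(c)\le q\}$, with $c\in A_j$ and $q$ rational. Put into $A_{j+1}$:

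1. for each finite $A\subset A_j$, countably many points whose distance vectors to $A$ are dense among all such vectors;
2. for each $c\in A_j$ and $r\in R$, a sequence in $D_r$ tending to $c$;
3. in case (a), the point $m_H$ for each bounded $H\in\mathcal A_j$.

Let $S$ be the closure of $\bigcup A_j$, and let $\mathcal A=\bigcup\mathcal A_j$. By item 1, the restriction of each finite $\tau$ to $S$ is a type on $S$. From now on $\tau$ denotes this restriction, which generates the sigma field $\sigma(\mathcal A)$. It is a random type matched with $d_Y$, and we use the notation of Section 3.

*Step 3. Conditional means lie in $S$.* We claim that for each bounded $H\in\mathcal A$ there is $m_H\in S$ with

$$\xi(m_H)=\mathbb E[a_\tau(\xi)\mid H]\quad\text{for all }\xi\in G. \tag{4.3}$$

This is the only purpose of conditions (a)–(c).

In case (a), apply Proposition 3.3 to the constant sequence $m_H$.

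In the other cases, the argument for (4.2), carried out within $S$, gives a sequence $x_k\in S$ satisfying (3.9). Thus $\xi(x_k)$ converges for each $\xi\in G$. The Rainwater–Simons theorem (Simons (1972)) says that a bounded sequence is weakly Cauchy if it converges pointwise on a subset of $K$ on which every vector attains its norm. By Proposition 3.1(i), $x_k$ therefore converges weak star to some $m_H\in S^{**}$, and this limit satisfies (4.3).

In case (b), $m_H\in S$ by weak sequential completeness.

In case (c), let $\tau(0)\le M$ on $H$. By (3.2) and Proposition 3.3,

$$\Lambda(H)\,|m_H(\xi)|\le \mathbb E\big[|\xi(Y)|\wedge M\big]\quad\text{for }\xi\in G.$$

By smoothness and Proposition 3.1(i), $G$ contains every norm attaining unit functional. These are norm dense in the unit sphere of $S^*$, by the Bishop–Phelps theorem. The inequality therefore holds on the whole sphere. It follows that $m_H(\xi_j)\to0$ for every weak star null sequence $\{\xi_j\}$. Since $S$ is separable, this implies $m_H\in S$.

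*Step 4. A linear process with the law of $Y$.* Let $\Omega_M=\{\tau(0)\le M\}$ for integers $M$. Given $\xi\in K$, use Proposition 3.1(ii) to choose $\xi_j\in G$ tending to $\xi$.

On $\Omega_M$ the variables $a_\tau(\xi_j)$ are bounded by $M$. By (4.3), their integrals over each subset of $\Omega_M$ in $\mathcal A$ converge. So they converge weakly in $L^2(\Omega_M)$. The limits fit together into a variable $Z(\xi)$, characterized by

$$\mathbb E[Z(\xi)\mid H]=\xi(m_H)\quad\text{for all bounded }H\in\mathcal A.$$

This characterization shows that $Z$ extends linearly to $S^*$, and that $Z(\xi)=a_\tau(\xi)$ for $\xi\in G$. By weak lower semicontinuity of the $L^1$ norm,

$$\mathbb E\big[|Z(\xi)|;\Omega_M\big]\le\liminf_j \mathbb E\big[|\xi_j(Y)|\wedge M\big]=\mathbb E\big[|\xi(Y)|\wedge M\big],\qquad\xi\in K.$$

Apply this bound to $(\xi-\xi_j)/2$. It shows that $Z(\xi_j)\to Z(\xi)$ in probability. Consequently, for each $\xi\in K$,

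$$Z(\xi)\overset d=\xi(Y),\qquad \xi(c)-Z(\xi)\le\tau(c)\ \text{ for all }c\in S,\text{ a.s.} \tag{4.4}$$

By linearity, the joint laws of the $Z(\xi)$ are those of the $\xi(Y)$.

*Step 5. A coupling.* Choose $\eta_i\in K$ with $\|x\|=\sup_i\eta_i(x)$ on $S$. The map $J:y\mapsto(\eta_i(y))_i$ is continuous and injective, so it has Borel range and Borel inverse. The sequence $(Z(\eta_i))_i$ has the law of $J(Y)$. It therefore equals $J(Y')$ almost surely, for a random element $Y'$ of $S$ with law $P$. By (4.4), almost surely

$$\|c-Y'\|\le\tau(c)\quad\text{for all }c\in S. \tag{4.5}$$

For $c\in D_r\cap S$, the event $\{\tau(c)\le r\}$ is thus contained in $\{\|c-Y'\|\le r\}$. By (4.1) their difference is null. Letting $c$ run through a countable dense subset of $D_r\cap S$, we conclude that almost surely

$$\tau\le r\ \text{ on }B(Y',r)\cap S,\quad\text{for every }r\in R. \tag{4.6}$$

*Step 6. The type is a point.* If $\inf R=0$, then (4.6) gives $\tau(Y')=0$.

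Otherwise fix $r\in R$ and an outcome satisfying (4.6). Write $\tau=\lim d_{y_k}$ and $u_k=y_k-Y'$. If $\rho\ge r$, $x\in S$ and $\|x\|\le\rho$, then

$$\lim_k\|x\pm u_k\|=\tau(Y'\mp x)\le\rho.$$

By induction we can choose $k_1<k_2<\cdots$ so that

$$\Big\|\sum_{i\le j}\pm u_{k_i}\Big\|\le r+\sum_{i\le j}2^{-i}$$

for all $j$ and all choices of signs. Thus $\sum_i|\xi(u_{k_i})|<\infty$ for every $\xi\in S^*$. In a space without a copy of $c_0$, this forces $\sum_iu_{k_i}$ to converge in norm (Bessaga and Pełczyński (1958)). Hence $\tau(Y')=\lim\|u_k\|=0$ here too.

Since $\tau$ is $1$-Lipschitz, (4.5) now gives $\tau=d_{Y'}$ on $S$.

*Step 7. Uniformity.* The cluster point $\Lambda$ was arbitrary. So, for each finite $A\subset X$, the law of $(\|c-y\|)_{c\in A}$ under $P_n$ converges weakly to its law under $P$. For $f\in\mathbf L$ put

$$f_A(y)=1\wedge\min_{c\in A}\{f(c)+\|c-y\|\}.$$

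These are uniformly bounded, uniformly Lipschitz functions of the distance vector. Hence $P_nf_A\to Pf_A$ uniformly in $f$. Also $|f-f_A|\le2(\operatorname{dist}(\cdot,A)\wedge1)$. Therefore

$$\limsup_n\|P_n-P\|_{\mathbf L}\le4\,\mathbb E[\operatorname{dist}(Y,A)\wedge1].$$

Since $P$ is tight, the right side can be made arbitrarily small. ∎

**Proof of Theorem 2.2.** Take $S=X$. Give functions the pointwise topology and $X$ the weak topology. The closure $\Gamma_M$ of $\{(d_y,y):\|y\|\le M\}$ is then compact and metrizable. Countably many centers and functionals serve as coordinates for all the $\Gamma_M$ at once.

Since $\|Y_n\|$ is bounded in probability, every subsequence has a further subsequence along which $(d_{Y_n},Y_n)$ converges in law in these coordinates. The limit $(\tau,Y')$ takes values in $\bigcup_M\Gamma_M$. We may take the functionals norm dense in $X^*$. Then $\xi(Y_n)\Rightarrow\xi(Y')$ along this subsequence for every $\xi$.

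Each value of $(\tau,Y')$ is a limit of pairs $(d_{y_k},y_k)$. By Proposition 3.1(iii), $a_\tau(\xi)=\xi(Y')$ on a fixed subset of $G$ which is dense in $K$.

The random types arising from any two subsequences are matched. By Proposition 3.2, the law of $\xi(Y')$ is the same for both when $\xi$ is in that subset, and hence for every $\xi$. So the law of $Y'$ does not depend on the subsequence. This proves the first assertion. The second follows from Theorem 2.1 and Remark 2.1. ∎

## 5. Applications

**Example 5.1.** *A Cramér–Wold device.* Let $X$ be separable and satisfy (a), (b) or (c). Theorem 2.1, with $R=(0,\infty)$ and the centers of Remark 2.1, gives (0.3).

Now let $X$ be any separable Banach space. Its bidual satisfies (a). Each $f\in\mathbf L$ on $X$ extends to the ball measurable function $1\wedge\inf_j\{f(x_j)+\|x_j-\cdot\|\}$ on $X^{**}$, where $\{x_j\}$ is dense in $X$. Applying the theorem in $X^{**}$, we find that for every limit law

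$$Y_n\Rightarrow Y\quad\text{if and only if}\quad\|c-Y_n\|\Rightarrow\|c-Y\|\ \text{ for each }c\in X^{**}.$$

**Example 5.2.** *Pólya classes for the test class of balls.* Assume the hypotheses of Theorem 2.1, with $X$ separable and with $D_r$ as in Remark 2.1. Then (0.1) is equivalent to weak convergence. The theorem of Billingsley and Topsøe (1967) therefore settles the question of Bickel and Millar for this $\mathbf F^*$. A uniformly bounded class $\mathbf F$ of Borel functions is a Pólya class if and only if, for each $\delta>0$,

$$\lim_{\epsilon\downarrow0}\ \sup_{f\in\mathbf F}P\{y:\ \text{the oscillation of }f\text{ on the open }\epsilon\text{-ball about }y\text{ exceeds }\delta\}=0.$$

**Example 5.3.** *Finitely many balls.*

**Proposition 5.1.** *Under the hypotheses of Theorem 2.1, for each $\epsilon>0$ there are $\delta>0$ and balls $B_1,\dots,B_N$ from (2.1) such that every probability $Q$ on the ball sigma field satisfies*

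$$\max_i|Q(B_i)-P(B_i)|\le\delta\quad\Longrightarrow\quad\|Q-P\|_{\mathbf L}\le\epsilon.$$

*Moreover, each $f\in\mathbf L$ has a bracket $f^L\le f\le f^U$ from the linear span of $1,1_{B_1},\dots,1_{B_N}$, with $P(f^U-f^L)\le2\epsilon$.*

**Proof.** If the first assertion failed, we could choose a counterexample $Q$ for each finite family of balls and each $\delta$. These would form a net contradicting Theorem 2.1.

For the second, let $s_j$ be the supremum of $f$ on the $j$th nonempty cell of the partition generated by the $B_i$. Maximize $\sum_jq_js_j$ over probability vectors $q$ which give each $B_i$ the mass $P(B_i)$. The first assertion, applied to finitely supported $Q$, shows that the maximum is at most $Pf+\epsilon$. Linear programming duality gives $f^U\ge f$ in the stated span with $Pf^U\le Pf+\epsilon$. Treat $-f$ in the same way. ∎

In particular, let $\widehat P_n$ be random probabilities, such as bootstrap distributions. If $\widehat P_n(B)\to P(B)$ in probability for each ball in (2.1), then $\|\widehat P_n-P\|_{\mathbf L}\to0$ in outer probability.

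**Example 5.4.** *The space $C[0,1]$.* This space satisfies none of (a)–(c), but the conclusion of Theorem 2.1 holds in it when $\inf R=0$. Take $S=X$, and replace Steps 3 and 4 by the following argument.

For distinct $t_1,\dots,t_k$ and signs $\sigma_i$, the convex hull $\Phi_\sigma$ of the functionals $\sigma_i\delta_{t_i}$ has the form $K[v]$. In particular each $\delta_t$ belongs to $G$. Put $Z(t)=a_\tau(\delta_t)$. By Proposition 3.3, up to null sets,

$$\{\tau_{\Phi_\sigma}(c)<0\}\subset\{\sigma_i(Z(t_i)-c(t_i))>0\text{ for all }i\}.$$

By the first paragraph of the proof of Proposition 3.2, the left side has probability

$$\Pr\{\sigma_i(Y(t_i)-c(t_i))>0\text{ for all }i\}.$$

If no $c(t_i)$ is an atom of $Y(t_i)$, these probabilities sum to one over $\sigma$. The events on the right are disjoint, so each inclusion is an almost sure equality. Hence $Z$ and $Y$ have the same finite dimensional laws. Steps 5–7 now apply, with the functionals $\pm\delta_t$, $t$ rational, as the $\eta_i$.
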